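# A SHORT PROOF OF THE OPTIMALITY SYSTEM FOR A QUASILINEAR VARIATIONAL INEQUALITY IN FERROMAGNETIC SHIELDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caselli, Hensel, and Yousept derived necessary optimality conditions for the control of a magnetostatic variational inequality with a pointwise bound on the curl. We give a shorter proof in their setting: a bounded Lipschitz domain with connected boundary, unconstrained $L^2$-controls, and a material law that is strongly monotone, Lipschitz, and continuously differentiable. The adjoint state comes from the Lipschitz continuity of the solution operator, and the sign condition from a single perturbation of the source. Neither step uses a regularization or a derivative of the solution operator. Penalized problems enter only to identify the adjoint multipliers as weak limits, and this yields the orthogonality condition in pointwise form. We also give short proofs of their well-posedness theorem and, under their additional hypotheses on the data and the boundary, of their multiplier regularity theorem.

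**Key words.** quasilinear variational inequalities, curl-constraints, ferromagnetic shielding, optimal control, sign condition, multiplier regularity

**MSC codes.** 35J87, 47J20, 49K20

## 1. Introduction

A ferromagnetic layer protects a region by drawing the magnetic flux into itself. In the static model of Caselli, Hensel, and Yousept [3], this effect is expressed by an upper bound on the magnetic induction. Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with connected boundary, and let $d\in L^2(\Omega)$ be nonnegative. The admissible vector potentials form the set

$$
K:=\{v\in \mathbf H_0(\operatorname{curl}) : |\operatorname{curl}v|\le d\ \text{ a.e. in }\Omega\}.
$$

For a reluctivity $\nu$, put $\mathcal F(x,s):=\nu(x,|s|)s$, and abbreviate $\mathcal F(\cdot,b(\cdot))$ to $\mathcal F(b)$. Writing $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ scalar product and norm, the field generated by a current density $J\in\mathbf L^2(\Omega)$ is described by

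$$
\begin{cases}
\text{Find }(A,\phi)\in K\times H^1_0(\Omega)\text{ such that}\\
(\mathcal F(\operatorname{curl}A),\operatorname{curl}(v-A))+(\nabla\phi,v)\ge (J,v-A)\quad\forall v\in K,\\
(A,\nabla\psi)=0\quad\forall\psi\in H^1_0(\Omega).
\end{cases}\tag{VI}
$$

Given $B_{\mathrm d}\in\mathbf L^2(\Omega)$ and $\lambda>0$, the associated control problem is

$$
\min_{J\in\mathbf L^2(\Omega)}\ \frac12\|\operatorname{curl}A-B_{\mathrm d}\|^2+\frac\lambda2\|J\|^2\quad\text{subject to (VI)}.\tag{P}
$$

Variational inequalities for Maxwell's equations were introduced by Duvaut and Lions [6]; see [12, 18] for later developments and [17] for the control of the unconstrained quasilinear equation. Problems (VI) and (P) were analyzed in [3]. That paper proves well-posedness [3, Theorem 3.1], regularity of the dual multiplier [3, Theorem 4.4], and finally an optimality system for (P) [3, Theorem 5.6], which we regard as its main theorem. The proof, the only one known to us, follows Barbu's penalization method [2]. It constructs the state by a Minty argument, differentiates the penalized solution operator, and bounds the multipliers in a dual space and then in $L^2$. It then obtains the orthogonality condition by a cut-off and the sign condition by lower semicontinuity.

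Our proof works with the induction $B=\operatorname{curl}A$ and with difference quotients of the unregularized solution operator. Optimality bounds these quotients from below (Lemma 4.1). For one particular direction, monotonicity bounds them from above, and the two bounds together are the sign condition (Theorem 4.3). The last part of [3, Theorem 5.6] is a statement about penalized problems, so these must appear. We treat them by one energy inequality and a second use of Lemma 4.1 (Theorem 4.6). Theorems 4.3 and 4.6 together contain all of [3, Theorem 5.6], under its assumptions. Beyond standard Hilbert space theory, they use only the classical facts in section 1.1. Section 3 recovers the multiplier regularity from the same elliptic theory as [3] and is not needed for the main theorem.

Several ideas are borrowed. Obtaining the adjoint state from a Lipschitz estimate and a density argument goes back to Mignot [11]. The closest version we know is Wachsmuth's [15, proof of Theorem 6.1], which also contains the test direction used in Step 2 of Theorem 4.6. That proof relies on directional differentiability, obtained from polyhedricity of the feasible set; we need neither property. The sign condition reflects the principle that coderivatives of maximal monotone operators are positive semidefinite, due to Poliquin and Rockafellar [13] (see [4] for Hilbert spaces). We prove directly what we need of these ideas. The penalty is that of [3], and the proximal term in the penalized cost is Barbu's.

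### 1.1. Preliminaries

Boldface denotes spaces of vector fields on $\Omega$. The space $\mathbf H_0(\operatorname{curl})$ is the closure of the test fields in $\mathbf H(\operatorname{curl})$. The solenoidal $L^2$-fields form $\mathbf H(\operatorname{div}{=}0)$, and those with vanishing normal trace form $\mathbf H_0(\operatorname{div}{=}0)$. We have the orthogonal decompositions

$$
\mathbf L^2(\Omega)=\mathbf H(\operatorname{div}{=}0)\oplus\nabla H^1_0(\Omega)=\mathbf H_0(\operatorname{div}{=}0)\oplus\nabla H^1(\Omega),\tag{1.1}
$$

and we write the first as $J=J_{\mathrm{sol}}+\nabla\phi_J$. Set

$$
X:=\mathbf H_0(\operatorname{curl})\cap\mathbf H(\operatorname{div}{=}0),\qquad\text{so that}\qquad \mathbf H_0(\operatorname{curl})=X\oplus\nabla H^1_0(\Omega).
$$

The embedding $X\hookrightarrow\mathbf L^2(\Omega)$ is compact. Since $\partial\Omega$ is connected, $\|\operatorname{curl}\cdot\|$ is an equivalent norm on $X$ (see [1, 16]). Hence $V:=\operatorname{curl}X$ is a closed subspace of $\mathbf L^2(\Omega)$, and $\operatorname{curl}:X\to V$ is an isomorphism. We denote the orthogonal projection onto $V$ by $\mathbb P$.

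The following hypothesis, which is part of [3, Assumption 1.1], is in force throughout.

*Assumption* 1.1. The function $\nu:\Omega\times[0,\infty)\to\mathbb R$ is Carathéodory. There are constants $0<\underline\nu\le\overline\nu$ such that, for a.e. $x$, all difference quotients of $r\mapsto\nu(x,r)r$ lie in $[\underline\nu,\overline\nu]$.

**Lemma 1.2** (cf. [17, Lemma 2.2]). *Let $f:[0,\infty)\to\mathbb R$ vanish at $0$ and have difference quotients in $[\alpha,\beta]$, where $\alpha\ge0$. Put $\Phi(s):=f(|s|)s/|s|$ and $\Phi(0):=0$. Then $\Phi:\mathbb R^3\to\mathbb R^3$ is $\beta$-Lipschitz and monotone with modulus $\alpha$. Wherever $\Phi$ is differentiable, its Jacobian is symmetric with eigenvalues in $[\alpha,\beta]$.*

*Proof.* Write $s=re$ and $s'=r'e'$ with unit vectors $e,e'$, and put $c:=1-e\cdot e'\ge0$. The first claim follows from $\alpha r\le f(r)\le\beta r$ and

$$
\begin{aligned}
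|s-s'|^2&=(r-r')^2+2c\,rr',\\
(\Phi(s)-\Phi(s'))\cdot(s-s')&=(f(r)-f(r'))(r-r')+c\,(f(r)r'+f(r')r),\\
|\Phi(s)-\Phi(s')|^2&=(f(r)-f(r'))^2+2c\,f(r)f(r').
\end{aligned}
$$

The second follows from the first, because $\Phi$ is the gradient of $s\mapsto\int_0^{|s|}f$. ∎

In particular, $\mathcal F(x,\cdot)$ is $\overline\nu$-Lipschitz and monotone with modulus $\underline\nu$.

## 2. Well-posedness

Define $S:\mathbf L^2(\Omega)\to V$ by

$$
(SJ,\operatorname{curl}v)=(J,v)\qquad\forall v\in X.\tag{2.1}
$$

Its adjoint is the map $\operatorname{curl}v\mapsto v$, which is compact and injective. Therefore $S$ is compact and has dense range. Since $SJ=SJ_{\mathrm{sol}}$, the image $S\,\mathbf H(\operatorname{div}{=}0)$ is already dense in $V$.

The next lemma is the classical contraction argument (cf. [10]).

**Lemma 2.1.** *Let $Z\subset V$ be nonempty, closed, and convex. Let $T:V\to V$ be Lipschitz and monotone with modulus $\underline\nu$. For each $w\in V$, there is exactly one $B\in Z$ with*

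$$
(TB-w,b-B)\ge0\qquad\forall b\in Z.\tag{2.2}
$$

*If $B'$ corresponds to $w'$, then*

$$
\underline\nu\|B'-B\|^2\le(TB'-TB,B'-B)\le(w'-w,B'-B).\tag{2.3}
$$

*In particular, $w\mapsto B$ is $\underline\nu^{-1}$-Lipschitz.*

*Proof.* For $\rho>0$, the solutions of (2.2) are the fixed points of $B\mapsto\operatorname{Proj}_Z(B-\rho(TB-w))$. If $L$ is the Lipschitz constant of $T$, this map has Lipschitz constant at most $(1-2\rho\underline\nu+\rho^2L^2)^{1/2}$, which is less than $1$ for small $\rho$. Testing the inequalities for $B$ and $B'$ with each other and adding gives (2.3). ∎

Let $U:V\to V$ be the solution operator of (2.2) for

$$
T=\mathbb P\mathcal F,\qquad Z=K_V:=\{b\in V:|b|\le d\text{ a.e. in }\Omega\}.
$$

**Theorem 2.2.** *For every $J\in\mathbf L^2(\Omega)$, problem* (VI) *has a unique solution $(A,\phi)$. It is determined by $A\in X$, $\operatorname{curl}A=U(SJ)$, and $\phi=\phi_J$. Moreover, there is a unique $m\in X$ such that*

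$$
(\mathcal F(\operatorname{curl}A)+\operatorname{curl}m,\operatorname{curl}v)+(\nabla\phi_J,v)=(J,v)\qquad\forall v\in\mathbf H_0(\operatorname{curl}),\tag{2.4}
$$

$$
(\operatorname{curl}m,\operatorname{curl}(v-A))\le0\qquad\forall v\in K.\tag{2.5}
$$

*Proof.* The last line of (VI) says that $A\in X$. Put $B:=\operatorname{curl}A$, and split test fields as $v=v_0+\nabla\psi$ with $v_0\in X$ and $\psi\in H^1_0(\Omega)$. Then $v\in K$ if and only if $b:=\operatorname{curl}v_0\in K_V$. The inequality in (VI) becomes

$$
(\mathcal F(B)-SJ,b-B)+(\nabla(\phi-\phi_J),\nabla\psi)\ge0\qquad\forall b\in K_V,\ \psi\in H_0^1(\Omega).
$$

As $\psi$ ranges over a linear space, this is equivalent to $\phi=\phi_J$ and $B=U(SJ)$. The same splitting turns (2.4) into $\operatorname{curl}m=SJ-\mathbb P\mathcal F(B)$. This determines $m\in X$, and (2.5) is then (2.2). ∎

## 3. Dual multiplier regularity

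Let $\Pi$ be the orthogonal projection onto $\mathbf H_0(\operatorname{div}{=}0)$. We quote the following linear results.

**Lemma 3.1.**

(a) *Let $p\in[2,3]$, or let $p\in[2,\infty)$ and $\Omega$ be of class $C^1$. If $f\in\mathbf L^p(\Omega)$, then $\phi_f\in W^{1,p}_0(\Omega)$* [9] *and $\Pi f\in\mathbf L^p(\Omega)$* [7, 14].

(b) *The spaces $X$ and $Y:=\mathbf H(\operatorname{curl})\cap\mathbf H_0(\operatorname{div}{=}0)$ are contained in $\mathbf H^{1/2}(\Omega)\subset\mathbf L^3(\Omega)$* [5]. *If $\Omega$ is of class $C^{1,1}$, they are contained in $\mathbf H^1(\Omega)\subset\mathbf L^6(\Omega)$* [1, Theorems 2.9 and 2.12]. *If $\Omega$ is of class $C^{2,1}$, every $z\in Y$ with $\operatorname{curl}z\in\mathbf H^1(\Omega)$ lies in $\mathbf H^2(\Omega)\subset\mathbf L^\infty(\Omega)$* [1, Corollary 2.15].

(c) *If $\Omega$ is of class $C^{1,1}$ and $f\in L^4(\Omega)$, the weak solution of $-\Delta\eta+\eta=f$ with homogeneous Neumann condition lies in $W^{2,4}(\Omega)$* [8, Theorem 2.4.2.7].

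**Theorem 3.2.** *Let $J$, $A$, and $m$ be as in Theorem 2.2.*

(i) *If $p\in[2,3]$, $J\in\mathbf L^p(\Omega)$, and $d\in L^p(\Omega)$, then $\phi_J\in W^{1,p}_0(\Omega)$ and $\operatorname{curl}m\in\mathbf L^p(\Omega)$.*

(ii) *If $\Omega$ is of class $C^{1,1}$, the same holds for $p\in[2,6]$.*

(iii) *If $\Omega$ is of class $C^{2,1}$, $J\in\mathbf H_0(\operatorname{curl})$, and $d\in L^p(\Omega)$ with $p\in[2,\infty)$, then $\operatorname{curl}m\in\mathbf L^p(\Omega)$.*

(iv) *If $\Omega$ is of class $C^{2,1}$, $J\in\mathbf H_0(\operatorname{curl})$, $d\in L^\infty(\Omega)$, and $\nu(\cdot,|\operatorname{curl}A|)\in C^{0,1}(\overline\Omega)$, then $\operatorname{curl}m\in\mathbf L^\infty(\Omega)$.*

*Proof.* Put $B:=\operatorname{curl}A$ and $z:=\Pi(\mathcal F(B)+\operatorname{curl}m)$. Since $\Pi$ changes a field only by a gradient, (2.4) gives $\operatorname{curl}z=J_{\mathrm{sol}}$. Thus $z\in Y$. As $V\subset\mathbf H_0(\operatorname{div}{=}0)$, we have

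$$
\operatorname{curl}m=z-\Pi\mathcal F(B),\qquad|\mathcal F(B)|\le\overline\nu\,d.\tag{3.1}
$$

Claims (i) and (ii) follow from (3.1) and Lemma 3.1(a), (b). In (iii) and (iv), we have $J_{\mathrm{sol}}\in X\subset\mathbf H^1(\Omega)$, so $z$ is bounded. With Lemma 3.1(a), this proves (iii).

For (iv), put $a:=\nu(\cdot,|B|)$ and write $\Pi\mathcal F(B)=aB-\nabla\eta$ with $\eta\in H^1(\Omega)$. Since $B\perp\nabla H^1(\Omega)$,

$$
(\nabla\eta,\nabla\psi)=(aB,\nabla\psi)=-(B\cdot\nabla a,\psi)\qquad\forall\psi\in H^1(\Omega).
$$

Lemma 3.1(c), with $f=\eta-B\cdot\nabla a$, gives $\nabla\eta\in\mathbf W^{1,4}(\Omega)\subset\mathbf L^\infty(\Omega)$. Both terms in (3.1) are therefore bounded. ∎

## 4. Optimal control

By Theorem 2.2, problem (P) consists in minimizing

$$
F(J):=\frac12\|U(SJ)-B_{\mathrm d}\|^2+\frac\lambda2\|J\|^2.
$$

A minimizer exists because $S$ is compact, $U$ is continuous, and $F$ is coercive. Every minimizer lies in $\mathbf H(\operatorname{div}{=}0)$, since $F(J)=F(J_{\mathrm{sol}})+\frac\lambda2\|\nabla\phi_J\|^2$.

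The following lemma supplies the adjoint state, both for (P) and for its penalizations.

**Lemma 4.1.** *Let $\Lambda:V\to V$ be $\underline\nu^{-1}$-Lipschitz, and let $R:\mathbf H(\operatorname{div}{=}0)\to\mathbb R$ be Gâteaux differentiable. Suppose that $\bar J$ minimizes $\frac12\|\Lambda(SJ)-B_{\mathrm d}\|^2+R(J)$ over $\mathbf H(\operatorname{div}{=}0)$. Put*

$$
Q:=-\nabla R(\bar J)\in\mathbf H(\operatorname{div}{=}0),\qquad g:=\Lambda(S\bar J)-B_{\mathrm d},\qquad y_t(k):=\frac{\Lambda(S\bar J+tk)-\Lambda(S\bar J)}{t}.
$$

*Then $Q\in X$, $\|\operatorname{curl}Q\|\le\underline\nu^{-1}\|g\|$, and*

$$
(\operatorname{curl}Q,k)\le\liminf_{t\downarrow0}\,(g,y_t(k))\qquad\forall k\in V.\tag{4.1}
$$

*Proof.* Each map $y_t$ is $\underline\nu^{-1}$-Lipschitz and vanishes at $0$. For $h\in\mathbf H(\operatorname{div}{=}0)$, comparing $\bar J$ with $\bar J+th$ gives

$$
0\le(g,y_t(Sh))+\frac t2\|y_t(Sh)\|^2+\frac{R(\bar J+th)-R(\bar J)}{t}.
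$$

Letting $t\downarrow0$, we obtain

$$
(Q,h)\le\liminf_{t\downarrow0}\,(g,y_t(Sh))\le\underline\nu^{-1}\|g\|\,\|Sh\|.\tag{4.2}
$$

Applied to $\pm h$, this shows that $Sh\mapsto(Q,h)$ is a well-defined bounded linear functional on a dense subspace of $V$. By Riesz's theorem and (2.1), there is $\tilde Q\in X$ with $\|\operatorname{curl}\tilde Q\|\le\underline\nu^{-1}\|g\|$ and

$$
(Q,h)=(\operatorname{curl}\tilde Q,Sh)=(\tilde Q,h)\qquad\forall h\in\mathbf H(\operatorname{div}{=}0).
$$

Thus $Q=\tilde Q$, and (4.2) gives (4.1) for $k=Sh$. Both sides of (4.1) are Lipschitz in $k$, so it holds on all of $V$. ∎

### 4.1. Necessary optimality conditions for (P)

From now on we impose the following hypothesis, which is part of [3, Assumption 5.4].

*Assumption* 4.2. For a.e. $x\in\Omega$, the map $\mathcal F(x,\cdot)$ is continuously differentiable.

By Lemma 1.2, its Jacobian $D\mathcal F$ is symmetric with eigenvalues in $[\underline\nu,\overline\nu]$. Dominated convergence along a.e. convergent subsequences shows that, for fixed $u\in\mathbf L^2(\Omega)$,

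$$
b\mapsto D\mathcal F(b)u\quad\text{is continuous from }\mathbf L^2(\Omega)\text{ to }\mathbf L^2(\Omega).\tag{4.3}
$$

**Theorem 4.3.** *Let Assumptions 1.1 and 4.2 hold, and let $J^\star$ be an optimal solution of* (P). *Then there are $A^\star\in K\cap X$ and $m^\star,Q^\star,n^\star\in X$ such that*

$$
(\mathcal F(\operatorname{curl}A^\star)+\operatorname{curl}m^\star,\operatorname{curl}v)=(J^\star,v)\qquad\forall v\in X,\tag{4.4}
$$

$$
(\operatorname{curl}m^\star,\operatorname{curl}(v-A^\star))\le0\qquad\forall v\in K,\tag{4.5}
$$

$$
(D\mathcal F(\operatorname{curl}A^\star)^{\mathrm T}\operatorname{curl}Q^\star+\operatorname{curl}n^\star,\operatorname{curl}v)=(\operatorname{curl}A^\star-B_{\mathrm d},\operatorname{curl}v)\qquad\forall v\in X,\tag{4.6}
$$

$$
J^\star=-\lambda^{-1}Q^\star,\tag{4.7}
$$

$$
(\operatorname{curl}n^\star,\operatorname{curl}Q^\star)\ge0.\tag{4.8}
$$

*Proof.* Theorem 2.2 gives $A^\star$ and $m^\star$ satisfying (4.4) and (4.5). Lemma 4.1, with $\Lambda=U$ and $R=\frac\lambda2\|\cdot\|^2$, shows that $Q^\star:=-\lambda J^\star$ belongs to $X$. Abbreviate

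$$
B:=\operatorname{curl}A^\star,\qquad q:=\operatorname{curl}Q^\star,\qquad g:=B-B_{\mathrm d},\qquad M:=D\mathcal F(B).
$$

Define $n^\star\in X$ by $\operatorname{curl}n^\star:=\mathbb P(g-Mq)$. Then (4.6) holds, and (4.8) amounts to $(Mq,q)\le(g,q)$.

To prove this, we perturb the source in the direction

$$
k:=\mathbb P(2Mq-g).
$$

Let $y_t:=y_t(k)$ and $M_t:=\int_0^1D\mathcal F(B+\tau ty_t)\,d\tau$, so that $\mathcal F(B+ty_t)-\mathcal F(B)=tM_ty_t$. The fields $y_t$ are bounded in $V$, so $M_tq\to Mq$ in $\mathbf L^2(\Omega)$ by (4.3). Inequality (2.3), with $w=SJ^\star$ and $w'=w+tk$, gives

$$
(M_ty_t,y_t)\le(k,y_t)=2(Mq,y_t)-(g,y_t).
$$

Since $M_t$ is symmetric and $(M_t(y_t-q),y_t-q)\ge0$, it follows that

$$
(g,y_t)\le2(Mq-M_tq,y_t)+(M_tq,q)\longrightarrow(Mq,q)\qquad\text{as }t\downarrow0.
$$

Combining this with (4.1), we arrive at

$$
2(Mq,q)-(g,q)=(q,k)\le(Mq,q),
$$

which is the required inequality. ∎

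*Remark* 4.4. This proof uses only local optimality of $J^\star$. It uses nothing about $K_V$ except that it is nonempty, closed, and convex.

### 4.2. Characterization of the adjoint multipliers

It remains to show that $\operatorname{curl}n^\star$ is the limit of the penalized multipliers of [3], and that their splitting satisfies the orthogonality condition. For $\gamma>0$, let

$$
\max{}_\gamma(r):=\begin{cases}0&\text{if }r\le0,\\ \gamma r^2/4&\text{if }0<r<2/\gamma,\\ r-1/\gamma&\text{if }r\ge2/\gamma,\end{cases}\qquad\quad
\theta_\gamma(x,s):=\max{}_\gamma(|s|-d(x))\frac{s}{|s|},
$$

with $\theta_\gamma(x,0):=0$. Note that $\max_\gamma(r)\ge(r-1/\gamma)_+$. The profile $r\mapsto\max_\gamma(r-d(x))$ is $C^1$ with slope in $[0,1]$, and both its value and its slope vanish at $r=0$. Hence $\theta_\gamma(x,\cdot)$ is differentiable everywhere, and Lemma 1.2 applies to it with $[\alpha,\beta]=[0,1]$.

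Put $\mathcal F_\gamma:=\mathcal F+\gamma\theta_\gamma$. By Lemma 2.1 with $Z=V$, the map $\mathbb P\mathcal F_\gamma:V\to V$ has a $\underline\nu^{-1}$-Lipschitz inverse $U_\gamma$. Thus the penalized state equation

$$
A_\gamma\in X,\qquad(\mathcal F_\gamma(\operatorname{curl}A_\gamma),\operatorname{curl}v)=(J,v)\quad\forall v\in X
$$

is equivalent to $\operatorname{curl}A_\gamma=U_\gamma(SJ)$.

**Lemma 4.5.** *As $\gamma\to\infty$, we have $U_\gamma\to U$ uniformly on compact subsets of $V$.*

*Proof.* The maps share a Lipschitz constant, so pointwise convergence suffices. Fix $w\in V$, and put $b:=Uw$, $b_\gamma:=U_\gamma w$, and $r_\gamma:=(|b_\gamma|-d)_+$. Since $|b|\le d$,

$$
\gamma\theta_\gamma(b_\gamma)\cdot(b_\gamma-b)\ge\gamma\max{}_\gamma(r_\gamma)\,r_\gamma\ge(\gamma r_\gamma-1)_+\,r_\gamma\qquad\text{a.e. in }\Omega.
$$

Testing $\mathbb P\mathcal F_\gamma(b_\gamma)=w$ with $b_\gamma-b$ therefore gives

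$$
\underline\nu\|b_\gamma-b\|^2+\int_\Omega(\gamma r_\gamma-1)_+\,r_\gamma\,dx\le(w-\mathcal F(b),b_\gamma-b).\tag{4.9}
$$

Hence $b_\gamma$ is bounded in $V$. As $r_\gamma\le|b_\gamma|$, (4.9) also bounds $\gamma\|r_\gamma\|^2$, so $\|r_\gamma\|\to0$. The functional $u\mapsto\|(|u|-d)_+\|$ is convex and continuous, hence weakly lower semicontinuous. Consequently, every weak cluster point of $b_\gamma$ as $\gamma\to\infty$ lies in $K_V$. By (2.2), the right-hand side of (4.9) has nonpositive limit superior, and so $b_\gamma\to b$. ∎

Fix an optimal solution $J^\star$ of (P), and consider

$$
\min_{J\in\mathbf H(\operatorname{div}=0)}F_\gamma(J):=\frac12\|U_\gamma(SJ)-B_{\mathrm d}\|^2+\frac\lambda2\|J\|^2+\frac\lambda2\|J-J^\star\|^2.\tag{P$_\gamma$}
$$

Minimizers exist for the same reason as for (P). Let $J^\star_\gamma$ be any one of them, let $A^\star_\gamma$ be its penalized state, and put $B_\gamma:=\operatorname{curl}A_\gamma^\star$. By the Lax–Milgram theorem, there is a unique $Q^\star_\gamma\in X$ with

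$$
\big((D\mathcal F(B_\gamma)+\gamma D\theta_\gamma(B_\gamma))\operatorname{curl}Q^\star_\gamma,\operatorname{curl}v\big)=(B_\gamma-B_{\mathrm d},\operatorname{curl}v)\qquad\forall v\in X.\tag{4.10}
$$

Both Jacobians are symmetric, so this is the adjoint equation in [3, (5.8)]. Finally, set

$$
\xi_\gamma:=\gamma\,\mathbb P\big(D\theta_\gamma(B_\gamma)\operatorname{curl}Q^\star_\gamma\big).
$$

**Theorem 4.6.** *Under the assumptions of Theorem 4.3, and with the fields constructed there, we have as $\gamma\to\infty$*

$$
J^\star_\gamma\to J^\star\text{ in }\mathbf L^2(\Omega),\quad A^\star_\gamma\to A^\star\text{ in }X,\quad Q^\star_\gamma\rightharpoonup Q^\star\text{ in }X,\quad\xi_\gamma\rightharpoonup\operatorname{curl}n^\star\text{ in }\mathbf L^2(\Omega).
$$

*Every sequence $\gamma\to\infty$ has a subsequence along which*

$$
\xi_\gamma\chi_{\{|B_\gamma|>d\}}\rightharpoonup\sigma^\star_{d_+},\qquad\xi_\gamma\chi_{\{|B_\gamma|\le d\}}\rightharpoonup\sigma^\star_{d_-}\qquad\text{in }\mathbf L^2(\Omega).\tag{4.11}
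$$

*Any such limits satisfy $\sigma^\star_{d_+}=0$ a.e. on $\{|\operatorname{curl}A^\star|<d\}$, as well as*

$$
\int_\Omega\sigma^\star_{d_+}\cdot\Big(d\,\frac{\operatorname{curl}A^\star}{|\operatorname{curl}A^\star|}-\operatorname{curl}A^\star\Big)dx=0,\qquad\operatorname{curl}n^\star=\sigma^\star_{d_+}+\sigma^\star_{d_-}.\tag{4.12}
$$

*Where $\operatorname{curl}A^\star=0$, the quotient in* (4.12) *may be given any value.*

*Proof.* We keep the notation $B,q,g,M$ from the proof of Theorem 4.3 and put $g_\gamma:=B_\gamma-B_{\mathrm d}$.

*Step* 1 (*controls and states*). Since $F_\gamma(J_\gamma^\star)\le F_\gamma(J^\star)\to F(J^\star)$, one ball of $\mathbf H(\operatorname{div}{=}0)$ contains $J^\star$ and $J^\star_\gamma$ for all large $\gamma$. By Lemma 4.5 and the compactness of $S$, the supremum $\varepsilon_\gamma$ of $|F_\gamma-F-\frac\lambda2\|\cdot-J^\star\|^2|$ over this ball tends to $0$. The two optimality properties give

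$$
F(J^\star)+\frac\lambda2\|J_\gamma^\star-J^\star\|^2\le F_\gamma(J_\gamma^\star)+\varepsilon_\gamma\le F_\gamma(J^\star)+\varepsilon_\gamma\le F(J^\star)+2\varepsilon_\gamma.
$$

Thus $J^\star_\gamma\to J^\star$, and hence $B_\gamma=U_\gamma(SJ^\star_\gamma)\to B$.

*Step* 2 (*adjoint states*). Fix $\gamma$, and apply Lemma 4.1 to (P$_\gamma$) with $\Lambda=U_\gamma$. It shows that $Q:=\lambda(J^\star-2J^\star_\gamma)$ lies in $X$, with $\|\operatorname{curl}Q\|\le\underline\nu^{-1}\|g_\gamma\|$. For $u\in V$, take $k:=\mathbb P(D\mathcal F_\gamma(B_\gamma)u)$. By dominated convergence,

$$
\mathbb P\mathcal F_\gamma(B_\gamma+tu)=SJ^\star_\gamma+tk+o(t)\qquad\text{in }V.
$$

Applying the Lipschitz map $U_\gamma$ shows that $y_t(k)\to u$. So (4.1) reads $(\operatorname{curl}Q,D\mathcal F_\gamma(B_\gamma)u)\le(g_\gamma,u)$, and replacing $u$ by $-u$ gives equality. Therefore $Q$ solves (4.10), that is,

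$$
Q_\gamma^\star=\lambda(J^\star-2J^\star_\gamma),\qquad\|\operatorname{curl}Q^\star_\gamma\|\le\underline\nu^{-1}\|g_\gamma\|.
$$

By Step 1, $Q_\gamma^\star$ tends to $-\lambda J^\star=Q^\star$ in $\mathbf L^2(\Omega)$ and stays bounded in $X$. Hence it converges weakly in $X$.

*Step* 3 (*multipliers*). Equation (4.10) says that

$$
\xi_\gamma=\mathbb P\big(g_\gamma-D\mathcal F(B_\gamma)\operatorname{curl}Q_\gamma^\star\big).
$$

Thus $\xi_\gamma$ stays bounded. By (4.3) and the symmetry of $D\mathcal F$, it converges weakly to $\mathbb P(g-Mq)=\operatorname{curl}n^\star$. Weak compactness now gives (4.11), and adding the two limits gives the second identity in (4.12).

Let $I:=\{|B|<d\}$ and $E_\gamma:=I\cap\{|B_\gamma|>d\}$. For every $\delta>0$,

$$
E_\gamma\subset\{|B_\gamma-B|>\delta\}\cup\{0<d-|B|\le\delta\}.
$$

Letting first $\gamma\to\infty$ and then $\delta\downarrow0$, we find that $|E_\gamma|\to0$. Therefore

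$$
\|\xi_\gamma\chi_{E_\gamma}\|_{\mathbf L^1(\Omega)}\le|E_\gamma|^{1/2}\|\xi_\gamma\|\to0,
$$

and so $\sigma^\star_{d_+}=0$ a.e. on $I$. Outside $I$ we have $|B|=d$, so the bracket in (4.12) vanishes there. The integrand in (4.12) is thus zero almost everywhere. ∎

**Corollary 4.7.** *If $J^\star$ is an optimal solution of* (P), *then statements* (i)–(iv) *of Theorem 3.2 hold for $J=J^\star$ with the hypotheses on $J$ omitted.*

*Proof.* Lemma 4.1 gives $J^\star\in X$, and Lemma 3.1(b) provides the integrability required in (i) and (ii). ∎
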